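# ON TRANSLATION INVARIANT CLASSES OF NONLINEAR PROGRAMS WITH THE SADDLE VALUE PROPERTY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

We study how far beyond convexity the saddle value theorem holds for the problem

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } x\in A,\quad g(x)\in B,$$

where $A$ is a closed set in a Banach space $X$, and $B\subset R^m$ is a closed convex cone with interior points. The basic case is that of $m$ inequalities $g_i(x)\le 0$.

Under Slater's condition, an optimal solution yields a saddle point of the Lagrangian in two classical situations: for convex programs (Kuhn and Tucker [9]), and for quadratic programs on $R^d$ with one constraint (the S-lemma of Yakubovich [15]). Tagawa [13, Theorem 3.7] obtained saddle points by assuming that the set and the Lagrangian are pseudoconvex. The second assumption involves the unknown multiplier, so it leaves open which *classes of data* obey the theorem. We settle this question for the following classes.

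Let $\mathcal F$ be a convex cone of continuous functions on $R^d$ that is invariant under translations of the variable, and that contains the affine functions and at least one strictly convex function. Theorem 4.1 states that *the saddle value theorem holds for all programs with $m$ constraints and data in $\mathcal F$ if and only if there is a subspace $Q$ such that*

- *every member of $\mathcal F$ is a quadratic polynomial plus a function that is constant along $Q$, and*
- *every nonconvex member has at least $m$ negative eigenvalues on $Q$.*

No smoothness is assumed, and $\mathcal F$ may have infinite dimension. The extreme cases $Q=\{0\}$ and $Q=R^d$, $m=1$, are the two classical theorems. If $\mathcal F$ is also invariant under an irreducible linear group, such as the permutations and sign changes of the coordinates, then the saddle value theorem forces its members to be all convex or all quadratic (Corollary 4.1).

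Section 2 fixes the terminology. Section 3 treats an arbitrary closed set in a reflexive, locally uniformly convex space, and any convex cone of continuous functions containing the affine functions and $\|x\|^2$. Theorem 3.1 shows that there the saddle value theorem with $m$ constraints holds exactly when the maximum of any $m$ members has a pseudoconvex epigraph in Tagawa's sense. Section 4 contains the classification. In Section 5 we compare our results with earlier ones, and show by examples that the classification fails without translation invariance, without a strictly convex member, or in infinite dimensions.

## 2. Notations and preliminaries.

Throughout, $A$ is a non-empty closed subset of a real Banach space $X$, and $m\ge1$. Open sets and boundaries in $A$ refer to the relative topology. We put

$$B^-=\{y^*\mid y^*(b)\le0\text{ for all }b\in B\}.$$

*Slater's condition* means that $g(x_0)\in\operatorname{int}B$ for some $x_0\in A$. A *quadratic polynomial* is a polynomial of degree at most two.

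**DEFINITION 2.1** (Tagawa [13]). Let $z$ be a point of a set $E$ in a Banach space. The *local closed convex cone* $P(E,z)$ is the intersection, over all neighborhoods $N$ of $z$, of the closed convex cones generated by $(E\cap N)-z$. The set $E$ is *pseudoconvex at $z$* if $E-z\subset P(E,z)$.

**DEFINITION 2.2.** A *class* on $A$ is a convex cone $\mathcal F$ of continuous real functions on $A$ that contains the restrictions of all continuous affine functions. An *$m$-maximum* is a function $\max(f_1,\dots,f_m)$ with $f_i\in\mathcal F$, repetitions being allowed.

The sum of an $m$-maximum and a member of $\mathcal F$ is again an $m$-maximum.

**DEFINITION 2.3.** We consider three properties of a class.

$(S_m)$ Suppose that $\bar x$ minimizes $f\in\mathcal F$ on $A$ subject to at most $m$ constraints $g_i\le0$, $g_i\in\mathcal F$, which satisfy Slater's condition. Then there are $y_i\ge0$ with $f+\sum y_ig_i\ge f(\bar x)$ on $A$.

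$(D_m)$ Suppose that in (P) we have $f\in\mathcal F$ and $y^*\circ g\in\mathcal F$ for all $y^*\in B^-$, that Slater's condition holds, and that the infimum $v$ is finite. Then there is $y^*\in B^-$ with $f+y^*\circ g\ge v$ on $A$.

$(L_m)$ Every local minimizer of an $m$-maximum on $A$ is a global minimizer.

The conclusion of $(S_m)$ says that $(\bar x,y)$ is a saddle point of the Lagrangian, so $(S_m)$ is the saddle value theorem. Property $(D_m)$ allows any closed convex cone $B\subset R^m$ with interior points, and does not require an optimal solution. It implies $(S_m)$.

**LEMMA 2.1.** *A class has $(L_m)$ if and only if the epigraph of every $m$-maximum is pseudoconvex at each of its points.*

PROOF. By the separation theorem, $E$ is pseudoconvex at $z$ if and only if every continuous linear functional with a local minimum on $E$ at $z$ has a global minimum there.

Let $E$ be the epigraph of an $m$-maximum $\Phi$, and suppose that $(x^*,\eta)$ has a local minimum on $E$ at $(a,r)$. Then $\eta\ge0$, $\eta r=\eta\Phi(a)$, and $a$ is a local minimizer of the $m$-maximum $\eta\Phi+x^*$. Hence $(L_m)$ implies pseudoconvexity. The functional $(0,1)$ gives the converse. ∎

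**DEFINITION 2.4.** A *localizer at* $a\in A$ is a function $r_a\in\mathcal F$ such that $r_a\ge0$, $r_a(a)=0$, and $r_a(x_n)\to0$ implies $x_n\to a$.

**LEMMA 2.2.** *If $\mathcal F$ contains a localizer at every point, then $(S_m)$ implies $(L_m)$.*

PROOF. Let $a$ be a local minimizer of $\Phi=\max_i f_i$. Subtracting a constant and discarding the inactive functions, we may assume that $f_i(a)=0$ for all $i$. For some $\delta>0$ the system

$$r_a<\delta,\qquad f_i<0\quad(i\in J)$$

has no solution in $A$ when $J$ is the set of all indices. Take a minimal $J$ with this property. It is non-empty; let $j\in J$. There are $x_0\in A$ and $\delta'$ with $r_a(x_0)<\delta'<\delta$ and $f_i(x_0)<0$ for $i\in J\setminus\{j\}$.

For small $\varepsilon>0$, the problem

$$\text{minimize } f_j\quad\text{subject to}\quad r_a-\delta'\le0,\quad f_i+\varepsilon r_a\le0\quad(i\in J\setminus\{j\})$$

has at most $m$ constraints and satisfies Slater's condition. At a feasible point $x\ne a$ we have $f_i(x)<0$ for $i\in J\setminus\{j\}$, and hence $f_j(x)\ge0$. Thus $a$ is optimal.

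Apply $(S_m)$. Evaluation at $a$ shows that the multiplier of $r_a-\delta'$ vanishes. It follows that $\Phi+\varepsilon r_a\ge0$ on $A$, and we let $\varepsilon\to0$. ∎

**LEMMA 2.3** (Stegall [12]). *Let $C$ be a non-empty closed bounded set in a reflexive Banach space, and let $\Phi$ be a bounded continuous function on $C$. There are continuous linear functionals $x^*$ of arbitrarily small norm for which $\Phi+x^*$ attains its minimum on $C$.*

## 3. The saddle value theorem in a Banach space.

In this section $X$ is reflexive and its norm is locally uniformly convex. The latter means that $\|x_n\|\to\|a\|$ and $\|x_n+a\|\to2\|a\|$ imply $x_n\to a$. Hilbert spaces and the spaces $L^p$, $1<p<\infty$, are examples. We assume that $\mathcal F$ contains $\|x\|^2$, and put $w(x)=1+\|x\|^2$.

For $a\in A$ choose $a^*\in X^*$ with $a^*(a)=\|a\|^2=\|a^*\|^2$, and let

$$r_a(x)=\|x\|^2-2a^*(x)+\|a\|^2.$$

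Then

$$(\|x\|-\|a\|)^2\le r_a(x)\le(\|x\|+\|a\|)^2.\tag{3.1}$$

If $r_a(x_n)\to0$, then $\|x_n\|\to\|a\|$ and $a^*(x_n)\to\|a\|^2$, whence $\|x_n+a\|\to2\|a\|$. So $r_a$ is a localizer.

**LEMMA 3.1.** *Assume $(L_m)$. Let $\Phi$ be an $m$-maximum, $R$ an open subset of $A$, $a\in R$ and $c>\Phi(a)$. Suppose that $\Phi\ge0$ on $\overline R$, and that $C=\{x\in\overline R\mid\Phi(x)\le c\}$ is a bounded subset of $R$. Then $\Phi\ge0$ on $A$.*

PROOF. By Lemma 2.3, $\Phi+x^*$ has a minimizer $z$ on $C$ for arbitrarily small $x^*$. If $x^*$ is small enough, then $\Phi(z)<c$, so that $C$ is a neighborhood of $z$ in $A$. By $(L_m)$, we have $\Phi(x)\ge x^*(z-x)$ for every $x\in A$. Let $x^*\to0$. ∎

As a first consequence, $(L_m)$ implies

$$\inf_A f/w>-\infty\qquad\text{for every }f\in\mathcal F.\tag{3.2}$$

Indeed, fix $a\in A$ and choose $\delta>0$ with $f>f(a)-1$ on $\{r_a\le\delta\}$. Lemma 3.1 applies to $\Phi=f-f(a)+1+3r_a/\delta$, $R=\{r_a<\delta\}$ and $c=2$. Then (3.2) follows from (3.1).

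**LEMMA 3.2.** *Assume $(L_m)$, and let $1\le k\le m$. Let $L\ge0$ on $A$ and $h:A\to R^k$ be such that $L+\langle b,h\rangle+\beta w\in\mathcal F$ for all sufficiently small $(b,\beta)\in R^k\times R$. Put $\ell=L/w$ and $y=h/w$. Then the set*

$$Y=\{\lim y(x_n)\mid x_n\in A,\ \ell(x_n)\to0\}$$

*is compact and convex.*

PROOF. Applying (3.2) to $L\pm\varepsilon h_i$, we obtain

$$|y|\le C(1+\ell)\tag{3.3}$$

for some constant $C$. Thus $Y$ is bounded, and a diagonal argument shows that it is closed.

Call $q\in Y$ *remote* if it is obtained from a sequence with $\|x_n\|\to\infty$. Call it *blind* if the segment $[p,q]$ is not contained in $Y$ for some $p\in Y$. Suppose that $Y$ is not convex. Fix a blind point $q$, choosing it remote if there is a remote blind point.

There are $p\in Y$ and affine coordinates $(s,z)\in R\times R^{k-1}$ in which

$$q=(-1,0),\qquad p=(s_0,0),\quad s_0>0,\qquad (0,0)\notin Y.$$

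Take $b_1,\dots,b_k\in R^{k-1}$ with $\max_i\langle b_i,z\rangle\ge|z|$, and put

$$\varphi(s,z)=s+N\max_i\langle b_i,z\rangle.$$

Then $\varphi\ge0$ on $\{s\ge0\}$. Since $Y$ is compact, we can fix $N$ so large that

$$\varphi\ge s_0+3\quad\text{on }Y\cap\{s=0\}.\tag{3.4}$$

Write $s(x)$ for the first coordinate of $y(x)$. For $K>0$ define

$$\psi=\varphi\circ y+K\ell,\qquad \mu=\inf\{\psi(x)\mid s(x)>0\},$$
$$R=\{x\in A\mid s(x)>0,\ \psi(x)<\mu+1\},\qquad \Phi=w\,(\psi-\mu).$$

A sequence defining $p$ shows that $0\le\mu\le s_0$. Thus $\Phi$ is the maximum of $k$ functions $KL+\langle b,h\rangle+\beta w$, with $(b,\beta)$ bounded independently of $K$. So $\Phi$ is an $m$-maximum for large $K$.

For large $K$ we also have $\psi\ge s_0+2$ wherever $s(x)=0$. Otherwise (3.3) would give a point of $Y$ violating (3.4). Consequently

$$\Phi\ge0\ \text{ on }\overline R,\qquad \Phi=w\ \text{ on }\partial R,\qquad \inf_R\Phi/w=0.\tag{3.5}$$

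Along a sequence defining $q$, however,

$$\Phi/w\longrightarrow-1-\mu\le-1.\tag{3.6}$$

*Case 1: $q$ is remote.* Choose $a\in R$ with $\Phi(a)<w(a)/3$, and let $\Phi_1=\Phi+\frac12r_a$. By (3.1) and (3.5), the sublevel sets of $\Phi_1$ in $\overline R$ are bounded, and on $\partial R$

$$\Phi_1\ge1+\|x\|^2+\tfrac12(\|x\|-\|a\|)^2\ge1+\tfrac13\|a\|^2>\Phi_1(a).$$

Lemma 3.1 gives $\Phi_1\ge0$ on $A$. This contradicts (3.6), since $r_a/w\to1$ as $\|x\|\to\infty$.

*Case 2: no blind point is remote.* We claim that $R$ is bounded for large $K$. If not, take $K_n\to\infty$ and points $x_n$ of the corresponding sets $R$ with $\|x_n\|\to\infty$. Then $\ell(x_n)\le(s_0+1)/K_n$. Hence $y(x_n)$ has a remote cluster point $p'\in Y$, which lies in $\{s\ge0\}$ and satisfies $\varphi(p')\le s_0+1$. The segment $[p',q]$ meets $\{s=0\}$ at a point where $\varphi\le s_0+1$. By (3.4) that point is not in $Y$. So $p'$ is blind, a contradiction.

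Since $R$ is bounded, (3.5) gives $a\in R$ with $\Phi(a)<1$, while $\Phi\ge1$ on $\partial R$. Lemma 3.1 gives $\Phi\ge0$ on $A$, which again contradicts (3.6). ∎

**THEOREM 3.1.** *Let $A$ be a non-empty closed subset of a reflexive, locally uniformly convex Banach space, and let $\mathcal F$ be a class on $A$ containing $\|x\|^2$. Then $(S_m)$, $(D_m)$ and $(L_m)$ are equivalent. They hold if and only if the epigraph of every $m$-maximum is pseudoconvex at each of its points.*

PROOF. By Lemmas 2.1 and 2.2, it remains to deduce $(D_m)$ from $(L_m)$. Let $x_0$ be a Slater point. The set

$$\Lambda=\{(\eta,y^*)\mid\eta\ge0,\ y^*\in B^-,\ \eta-y^*(g(x_0))=1\}$$

is compact and convex, of dimension $k\le m$. For $\lambda=(\eta,y^*)\in\Lambda$ put $L_\lambda=\eta(f-v)+y^*\circ g\in\mathcal F$. If $x$ is feasible, then $f(x)\ge v$. If it is not, then $y^*(g(x))>0$ for some $y^*\in B^-$. Hence

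$$\max_{\lambda\in\Lambda}L_\lambda(x)\ge0\qquad\text{for all }x\in A.\tag{3.7}$$

It suffices to find $\lambda$ with $L_\lambda\ge0$ on $A$, because evaluation at $x_0$ then gives $\eta>0$.

For $k=0$ this is (3.7). Otherwise, identify $\Lambda$ affinely with a compact convex neighborhood of $0$ in $R^k$, and write $L_\lambda=L_0+\langle\lambda,h\rangle$. The function

$$t(\lambda)=\sup_A(-L_\lambda/w)$$

is lower semicontinuous, and it is finite by (3.2). Suppose that $t^*=\min_\Lambda t>0$. Choose $0<\theta<1$ with $(1-\theta)t(0)<t^*$, and let $\bar\lambda$ minimize $t$ on $\theta\Lambda$. Since $\bar\lambda$ is interior to $\Lambda$ and $t(\bar\lambda)>0$, Lemma 3.2 applies to $L=L_{\bar\lambda}+t(\bar\lambda)w$.

Let $\lambda\in\theta\Lambda$ and $0<\tau<1$. As $t(\bar\lambda+\tau(\lambda-\bar\lambda))\ge t(\bar\lambda)$, there is $x_\tau\in A$ with

$$\ell(x_\tau)+\tau\langle\lambda-\bar\lambda,y(x_\tau)\rangle\le\tau^2.$$

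By (3.3), $\ell(x_\tau)\to0$ as $\tau\to0$, and $y(x_\tau)$ has a cluster point $p\in Y$ with $\langle\lambda-\bar\lambda,p\rangle\le0$. Since $Y$ is compact and convex, von Neumann's minimax theorem gives a single $p\in Y$ that satisfies this inequality for all $\lambda\in\theta\Lambda$.

Along a sequence $x_n$ defining $p$, the quotients $L_\lambda(x_n)/w(x_n)$ converge uniformly on $\Lambda$ to

$$\alpha(\lambda)=-t(\bar\lambda)+\langle\lambda-\bar\lambda,p\rangle.$$

We have $\alpha\le-t^*$ on $\theta\Lambda$ and $\alpha(0)\ge-t(0)$. For every $\lambda\in\Lambda$, therefore,

$$\theta\alpha(\lambda)=\alpha(\theta\lambda)-(1-\theta)\alpha(0)\le-t^*+(1-\theta)t(0)<0.$$

This contradicts (3.7) at $x_n$ for large $n$. Hence $t^*\le0$, as required. ∎

**REMARK.** The cone $P$ cannot be replaced here by the closed convex hull of the tangent cone, which is used by Guignard [7]. The quadratic polynomials on $R$ have $(S_1)$. For the epigraph of $-x^2$ at the origin, $P$ is the whole plane, whereas Guignard's cone is a half-plane that does not contain the epigraph.

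## 4. Translation invariant classes in a Euclidean space.

Now let $A=X=R^d$. A class is *translation invariant* if it contains $f(\cdot+a)$ for all $a\in R^d$ whenever it contains $f$. We no longer assume that it contains $\|x\|^2$.

**THEOREM 4.1.** *Let $\mathcal F$ be a translation invariant class on $R^d$ that contains a strictly convex function. Then $(S_m)$ and $(D_m)$ are equivalent. They hold if and only if there is a linear subspace $Q\subset R^d$ such that*

(a) *every $f\in\mathcal F$ is the sum of a quadratic polynomial and a function that is constant on each coset of $Q$;*

(b) *for every nonconvex $f\in\mathcal F$, the Hessian $H_f$ of the quadratic polynomial $f|_Q$ has at least $m$ negative eigenvalues, counted with multiplicity.*

For the necessity, we shall show that $(L_1)$ imposes third order identities at certain points. Translation invariance turns these into differential equations with constant coefficients, valid for the whole class, and these equations can be solved.

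**LEMMA 4.1.** *Let continuous functions $\Phi_n$ converge locally uniformly to $\Phi$, and let $a$ be a local minimizer of $\Phi$. Let $r$ be continuous, with $r(a)=0<r(x)$ for $x\ne a$. Then, for large $n$, $\Phi_n+r$ has a local minimizer $z_n$, with $z_n\to a$. If these minimizers are global, then $\Phi+r\ge\Phi(a)$ on $R^d$.*

PROOF. On a small closed ball about $a$, the function $\Phi+r$ has the unique minimizer $a$. The minimizers $z_n$ of $\Phi_n+r$ on this ball converge to $a$, so they are eventually interior. The last assertion follows by passing to the limit. ∎

From here through Proposition 4.1, *$\mathcal F$ is a translation invariant class with $(L_1)$ that contains a strictly convex function $\omega_0$.*

Subtracting from $\omega_0$ a supporting affine function at $a$ gives a localizer $r_a$. Let $\overline{\mathcal F}$ be the closure of $\mathcal F$ under locally uniform convergence. By Lemma 4.1, with $r=\varepsilon r_a$ and $\varepsilon\to0$, each property $(L_k)$ passes from $\mathcal F$ to $\overline{\mathcal F}$.

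Let $\mathcal S$ be the set of $C^\infty$ members of $\overline{\mathcal F}$. By a *mollifier* we mean a smooth, compactly supported function $\rho\ge0$ of integral one. Riemann sums show that $f*\rho\in\mathcal S$ for $f\in\overline{\mathcal F}$. Fix one such convolution $\omega=\omega_0*\rho$. Its Hessian is positive definite everywhere, because for $a\ne0$ the non-negative measure $\partial_a^2\omega_0$ vanishes on no non-empty open set. For $f\in\mathcal S$, let $\lambda_f(x)$ be the least eigenvalue of $f''(x)$ relative to $\omega''(x)$.

Suppose that $f\in\mathcal S$ and $f''(x)\ge0$. Then $f+\varepsilon\omega$ minus its tangent affine function at $x$ has a local, hence global, minimum at $x$. Letting $\varepsilon\to0$, we see that $f$ lies above its tangent at $x$. In particular,

$$f\in\mathcal S,\quad f''(x)\ge0,\quad f''(x)u=0\quad\Longrightarrow\quad f'''(x)(u,u,u)=0.\tag{4.1}$$

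We identify a vector $a$ with the operator $\partial_a$, so that, for example, $u^2a$ stands for $\partial_u^2\partial_a$. The differential operators with constant coefficients that annihilate all of $\mathcal S$ form an ideal $\mathcal I$.

Let $J$ be the linear span of the 3-jets at $0$ of the members of $\mathcal S$. By translation invariance, it contains their 3-jets at every point. Choose $f_1=\omega,f_2,\dots,f_N\in\mathcal S$ whose 3-jets at $0$ span $J$, and let $V$ be the linear span of these functions. Their 3-jets at any $x$ near $0$ still span $J$. So for such $x$, and an operator $T$ of order at most three,

$$Th(x)=0\ \text{ for all }h\in V\quad\Longrightarrow\quad T\in\mathcal I.\tag{4.2}$$

The space $W=\{h''(0)\mid h\in V\}$ contains $f''(x)$ for all $f\in\mathcal S$ and all $x$.

**DEFINITION 4.1.** A function $G\in\mathcal S$ is *generic* if

1. $G+h\in\mathcal S$ for all sufficiently small $h\in V$;
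2. $G''(0)$ is positive semidefinite and singular;
3. all positive semidefinite singular elements of $W$ near $G''(0)$ have the same nullity.

**LEMMA 4.2.** *If $f\in\mathcal S$ and $\lambda_f(0)<0$, then $f-\lambda_f(0)\omega+h$ is generic for some arbitrarily small $h\in V$.*

PROOF. Let $g=f+\delta\sum f_j$, with $\delta>0$ small. Then $\lambda_g(0)<0$, and $G=g-\lambda_g(0)\omega$ satisfies conditions 1 and 2. In a small open neighborhood of $G''(0)$ in $W$, choose a positive semidefinite singular element of least nullity. It satisfies condition 3, since nullity is upper semicontinuous. It is the Hessian at $0$ of $G+h$ for a small $h\in V$. ∎

**LEMMA 4.3.** *Let $G$ be generic, $U=\ker G''(0)$, and $0\ne u_0\in U$. Then*

$$G'''(0)(u_0,u_0,\cdot)=0,$$

*and $u_0^3-\alpha u_0^2\in\mathcal I$ for some real $\alpha$. If $\dim U\ge2$, then $u_0^3\in\mathcal I$.*

PROOF. For $(h,x)$ near $(0,0)$ in $V\times R^d$, put $\lambda(h,x)=\lambda_{G+h}(x)$, and let $U(h,x)$ be the corresponding eigenspace. Its dimension is constant by condition 3, so $\lambda$ and $U$ depend smoothly on $(h,x)$. For fixed $(h,x)$, the function $F=G+h-\lambda(h,x)\omega$ belongs to $\mathcal S$ by condition 1. Hence, by (4.1),

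$$F''(x)u=0,\qquad F'''(x)(u,u,u)=0\qquad\text{for }u\in U(h,x).\tag{4.3}$$

*Step 1: a curve.* Take $h=0$ and a smooth section $u(x)$ of $U(0,x)$ with $u(0)=u_0$. Differentiate the identity $(G''-\lambda\omega'')(u,u)=0$ in the direction $u$. By (4.3), the result is $(\partial_u\lambda)\,\omega''(u,u)=0$. Thus $\lambda(0,\cdot)=0$ along the integral curve $\gamma$ of this section through $0$.

From now on write $u=\gamma'(s)$ and $v=\gamma''(s)$. We reparametrize $\gamma$, keeping $\gamma'(0)=u_0$, so that

$$\omega'''(u,u,u)+3\omega''(u,v)=0\quad\text{along }\gamma.\tag{4.4}$$

This requires solving a second order equation for the change of parameter, whose leading coefficient is non-zero because $\omega''>0$. Along $\gamma$ we have $G''u=0$. Two differentiations give

$$G'''(u,u,\cdot)+G''v=0,\tag{4.5}$$
$$G''''(u,u,u,\cdot)+3G'''(u,v,\cdot)+G''v'=0.\tag{4.6}$$

*Step 2: a differential equation.* Fix $x=\gamma(s)$ and $h\in V$. Choose $u_\varepsilon\in U(\varepsilon h,x)$, smooth in $\varepsilon$ and equal to $u$ at $\varepsilon=0$. Denote derivatives at $\varepsilon=0$ by a dot, and put $\tilde h=h-\dot\lambda\omega$. Differentiating (4.3), we find

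$$G''\dot u+\tilde h''u=0,\qquad \tilde h'''(u,u,u)+3G'''(u,u,\dot u)=0.\tag{4.7}$$

By (4.5) and the first equation,

$$G'''(u,u,\dot u)=-G''(v,\dot u)=\tilde h''(u,v).$$

So $u^3+3uv$ annihilates $\tilde h$ at $x$. By (4.4) it annihilates $\omega$ there, and hence also $h$. From (4.2) we conclude that

$$u^3+3uv\in\mathcal I\qquad\text{for all small }s.\tag{4.8}$$

Such relations may be differentiated in $s$, since the elements of $\mathcal I$ of bounded order form a finite dimensional space.

*Step 3: the case $\dim U\ge2$.* The first equation of (4.7) holds in the same way for every vector of $U(0,x)$. It shows that $h''(x)$ is a multiple of $\omega''(x)$ on $U(0,x)$. Choose $z\in U(0,x)$ with $\omega''(u,z)=0$ and $\omega''(z,z)=\omega''(u,u)$. By (4.2), $uz$ and $u^2-z^2$ belong to $\mathcal I$. Therefore

$$u^3=u(u^2-z^2)+z(uz)\in\mathcal I.$$

By (4.8), $uv\in\mathcal I$ for all small $s$, and so $v^2+uv'\in\mathcal I$. Applied to $G$ at $\gamma(s)$, this gives $G''(v,v)=0$. Since $G''\ge0$ there, $G''v=0$, and (4.5) finishes this case.

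*Step 4: the case $\dim U=1$.* By (4.8), the first two terms of (4.6) have sum zero. Hence $G''v'=0$, so that $v'=\beta u$ with a smooth function $\beta(s)$. Write $\equiv$ for congruence modulo $\mathcal I$. Differentiating (4.8) twice, and using $u^3\equiv-3uv$, we obtain

$$u^2v+v^2+\beta u^2\equiv0,\tag{4.9}$$
$$2uv^2+\beta uv+\beta'u^2\equiv0.\tag{4.10}$$

Subtracting $u$ times (4.9) from $v$ times (4.8) gives

$$2uv^2+3\beta uv\equiv0.\tag{4.11}$$

Thus $2\beta uv-\beta'u^2\equiv0$, and one more differentiation yields

$$2\beta v^2+(2\beta^2-\beta'')u^2\equiv0.$$

We apply this to $G$ at $s=0$, and find $\beta\,G''(v,v)=0$.

If $\beta(0)\ne0$, then $G''v=0$ at $s=0$. If $\beta(0)=0$, then at $s=0$ we have $u^2v^2\equiv0$ by (4.11). The positive function $\partial_u^2\omega$ is therefore affine, hence constant, in the direction $v$. By (4.9), $\partial_v^2\omega=0$, and so $v=0$.

In both cases $G''(0)v=0$, and (4.5) gives the first assertion. Since $v$ is then a multiple of $u_0$, (4.8) gives the second. ∎

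**PROPOSITION 4.1.** *Let $\mathcal F$ be a translation invariant class on $R^d$ with $(L_1)$ that contains a strictly convex function.*

(i) *For $f\in\mathcal S$, either $f$ is convex or $\lambda_f$ is a negative constant.*

(ii) *Every member of $\overline{\mathcal F}$ that has a local minimizer is convex.*

PROOF. (i) Suppose that $\lambda_f(x)<0$, and put $F=f-\lambda_f(x)\omega$. Translating both $f$ and $\omega$, we may use Lemmas 4.2 and 4.3 at $x$. In the limit they give a unit vector $u$ with

$$F''(x)u=0,\qquad F'''(x)(u,u,\cdot)=0.$$

Hence $F''(x')(u,u)=O(|x'-x|^2)$, and

$$\lambda_f(x')\le\lambda_f(x)+C|x'-x|^2,$$

where $C$ is uniform for $x,x'$ in a bounded set. Exchanging $x$ and $x'$, we see that $\lambda_f$ has derivative zero on the open set $\{\lambda_f<0\}$. Each negative level set of $\lambda_f$ is thus both open and closed.

(ii) Let $a$ be a local minimizer of $f$, and let $r$ be $\omega$ minus its tangent at $a$. Take mollifiers $\rho_n$ whose supports shrink to $0$. By Lemma 4.1, $f*\rho_n+\varepsilon r$ has a local minimizer for large $n$, so it is convex by (i). Let $n\to\infty$, and then $\varepsilon\to0$. ∎

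By (i), every member of $\mathcal S$ is a difference of two convex members of $\mathcal S$. We now define

$$Q=\{u\in R^d\mid\partial_uf\text{ is affine for every }f\in\mathcal S\}.\tag{4.12}$$

**LEMMA 4.4.** *Suppose in addition that $\mathcal F$ has $(S_m)$. If $G$ is generic and $U=\ker G''(0)$, then $\dim U\ge m$ and $U\subset Q$.*

PROOF. By Lemma 2.2, $\mathcal F$ and $\overline{\mathcal F}$ have $(L_m)$. Subtracting an affine function, assume that $G(0)=0$ and $G'(0)=0$. Let $r$ be $\omega$ minus its tangent at $0$. Then $G-\varepsilon r\in\mathcal S$ for small $\varepsilon>0$.

By Proposition 4.1, $G$ is convex. For $u\in U$, Lemma 4.3 shows that $p(t)=\partial_u^2G(tu)$ solves $p'=\alpha p$, $p(0)=0$. So $G$ vanishes on the line $Ru$. A finite convex function that is constant on a line is constant on every parallel line. Hence $G$ is constant on the cosets of $U$.

Suppose that $k=\dim U<m$. Choose $b_0,\dots,b_k\in U$ with $\max_i\langle b_i,z\rangle\ge|z|$ for $z\in U$. Since $G''(0)$ is positive definite on $U^\perp$, the $m$-maximum

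$$G-\varepsilon r+\delta\max_i\langle b_i,\cdot\rangle$$

has a local minimum at $0$, for a fixed small $\varepsilon>0$ and every $\delta>0$. By $(L_m)$ it is non-negative. Letting $\delta\to0$ gives $G\ge\varepsilon r$, which is false on $U\setminus\{0\}$. Thus $\dim U\ge m$.

Now fix $0\ne u\in U$. For $h\in V$ and small $\varepsilon$ of either sign, $G+\varepsilon h-\lambda(\varepsilon h,0)\omega$ is convex by Proposition 4.1. As $\partial_u^2G=0$, we get

$$\varepsilon\,\partial_u^2h-\lambda(\varepsilon h,0)\,\partial_u^2\omega\ge0\quad\text{on }R^d.$$

Differentiation at $\varepsilon=0$ shows that $\partial_u^2h$ is a constant multiple of $\partial_u^2\omega$. Let $\xi$ be the differential of $\log\partial_u^2\omega$ at $0$. By (4.2), $u^2a-\xi(a)u^2\in\mathcal I$ for every vector $a$. This means that

$$\partial_u^2f(x)=c(f)\,e^{\xi(x)}\qquad\text{for all }f\in\mathcal S,\tag{4.13}$$

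where $c(f)$ is a constant and $c(\omega)>0$.

If $\xi(a)=0$ and $f\in\mathcal S$ is convex, then the non-negative function $\partial_a^2f$ is affine, hence constant, in the direction $u$. Taking differences of convex members, we obtain

$$u^2a\in\mathcal I,\qquad ua^2\in\mathcal I\qquad\text{for }a\in\ker\xi.\tag{4.14}$$

If $\xi=0$, this gives $u\in Q$. It remains to exclude $\xi\ne0$.

*Case 1: $\xi(u)=0$.* Put $c=c(\omega)$. For any vector $a$, (4.13) gives at the point $tu$, as $t\to\infty$,

$$\omega''(u,u)=c,\qquad\omega''(u,a)=c\,\xi(a)t+O(1),\qquad\omega''(a,a)=\tfrac12c\,\xi(a)^2t^2+O(t).$$

The inequality $\omega''(u,a)^2\le\omega''(u,u)\,\omega''(a,a)$ forces $\xi(a)=0$. So $\xi=0$.

*Case 2: $\xi(u)\ne0$.* Here $u^3\notin\mathcal I$, and so $\dim U=1$ by Lemma 4.3. Rescale $u$ so that $\xi(u)=1$, and write $x=tu+y$ with $y\in\ker\xi$.

Let $f\in\mathcal S$ be convex and $a\in\ker\xi$. By (4.14), $f''(u,a)$ and $f''(a,a)$ do not depend on $t$, while $f''(u,u)\to0$ as $t\to-\infty$. Convexity gives $f''(u,a)=0$. Hence $ua\in\mathcal I$, and every $f\in\mathcal S$ has the form

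$$f=c\,e^t+l\,t+b(y).\tag{4.15}$$

This form passes to $\overline{\mathcal F}$, with $c$, $l$ and $b$ depending continuously on $f$. Also, $e^{-n}\omega(\cdot+nu)\to c(\omega)e^t$, so that $e^t\in\overline{\mathcal F}$.

For small $\varepsilon>0$, the function $G-\varepsilon r$ has $c<0$, and its part $b$ has a strict local minimum at $0$. By approximation, there is $f$ in $\mathcal F$ itself for which $c<0$ and $b$ has a local minimizer $y_0$. Since $b=f-ce^t-lt$ belongs to $\overline{\mathcal F}$, property $(L_1)$ shows that $y_0$ minimizes $b$ globally.

Therefore the problem

$$\text{minimize } c\,e^t+b(y)\quad\text{subject to } t\le0$$

has the optimal solution $t=0$, $y=y_0$. Its data belong to $\mathcal F$, and it satisfies Slater's condition. For every multiplier, its Lagrangian tends to $-\infty$ as $t\to+\infty$. This contradicts $(S_m)$. ∎

PROOF OF THEOREM 4.1. *Necessity:* Assume $(S_m)$. By Lemma 2.2, the preceding results apply. Define $Q$ by (4.12), and let $\pi$ be the orthogonal projection onto $Q^\perp$. For $f\in\mathcal S$, integration along the segment from $\pi x$ to $x$ shows that $f(x)-f(\pi x)$ is a quadratic polynomial. This property passes to locally uniform limits, and so to all $f\in\mathcal F$. This proves (a).

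By (a), $H_f$ is unchanged by translation and by mollification. A nonconvex function has a nonconvex mollification, so it suffices to prove (b) for nonconvex $f\in\mathcal S$. Then $\lambda_f$ is a negative constant. By Lemmas 4.2 and 4.4, $f''(0)-\lambda_f\omega''(0)$ is a limit of forms whose kernels contain $m$-dimensional subspaces of $Q$. By compactness, its own kernel contains such a subspace. On this subspace $H_f=\lambda_f\omega''(0)$ is negative definite. This proves (b).

*Sufficiency:* Assume (a) and (b). We shall prove $(D_m)$, which implies $(S_m)$. As before, let $\omega$ be a mollification of a strictly convex $\omega_0\in\mathcal F$, and let $\rho_n$ be mollifiers whose supports shrink to $0$. The form $q(x)=\frac12\omega''(0)(x,x)$ is positive definite, and $H_q=H_{\omega_0}$. Put

$$\mathcal F'=\{f+tq\mid f\in\mathcal F,\ t\ge0\}.$$

This class satisfies (a). We show that it satisfies (b) as well. Suppose that $H_f+tH_q$ has fewer than $m$ negative eigenvalues. By (b) for $\mathcal F$, the function $f+t\omega_0(\cdot+a)$ is convex for every $a$. By averaging, so is $f+t\omega(\cdot+a)$. Hence

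$$(f*\rho_n)''(x)+t\,(\omega*\rho_n)''(x+a)\ge0\qquad\text{for all }x,\ a.$$

Take $a=-x$ and let $n\to\infty$. It follows that $f+tq$ is convex.

Next we verify $(L_m)$ for $\mathcal F'$. Let $a$ be a local minimizer of $\Phi=\max(f_1,\dots,f_m)$, where $f_i\in\mathcal F'$. For $\varepsilon>0$ put

$$r=\varepsilon q(\cdot-a),\qquad g_i=f_i*\rho_n+r,\qquad\Psi_n=\frac1n\log\sum_{i=1}^m e^{ng_i}.$$

Then $\Psi_n\to\Phi+r$ locally uniformly. Let $z$ be a local minimizer of $\Psi_n$. Put $\mu_i=e^{n(g_i(z)-\Psi_n(z))}$, so that $\sum\mu_i=1$, and let $L=\sum\mu_ig_i$. At $z$ we have $L'=0$ and

$$0\le\Psi_n''=L''+n\sum_{i=1}^m\mu_i\,g_i'\otimes g_i'.$$

The last sum has rank at most $m-1$, because $\sum\mu_ig_i'(z)=0$. So $L''(z)$, and with it $H_L$, has fewer than $m$ negative eigenvalues. By (b), $\sum\mu_if_i+r$ is convex. The function $L$ differs from a mollification of this function by an affine function, so it is convex too. Thus $z$ minimizes $L$. Convexity of the exponential gives

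$$\Psi_n-\Psi_n(z)\ge L-L(z)\ge0.$$

Hence every local minimizer of $\Psi_n$ is global. Lemma 4.1 yields $\Phi+r\ge\Phi(a)$, and $\varepsilon\to0$ gives $(L_m)$.

Theorem 3.1, applied with the norm $\sqrt q$, now gives $(D_m)$ for $\mathcal F'$, and hence for $\mathcal F$. ∎

**COROLLARY 4.1.** *Let $\mathcal F$ be a translation invariant class on $R^d$ that contains a strictly convex function.*

(i) *Suppose that $\mathcal F$ is also invariant under a group of linear substitutions acting irreducibly on $R^d$. Then it has $(S_1)$ if and only if its members are all convex or all quadratic polynomials.*

(ii) *Suppose that $\mathcal F$ contains a $C^1$ function $f$ for which no derivative $\partial_uf$, $u\ne0$, is affine, for instance $\sum x_i^4$. Then it has $(S_1)$ if and only if all its members are convex.*

PROOF. Assume $(S_1)$. In case (i) the subspace (4.12) is invariant under the group, so it is $\{0\}$ or $R^d$. In case (ii), condition (a) forces $Q=\{0\}$. The assertions then follow from (a) and (b). The converses are the cases $Q=\{0\}$ and $Q=R^d$ of Theorem 4.1. ∎

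## 5. On earlier results and on the hypotheses.

For purely quadratic data, the sufficiency of a multiplicity condition like (b) is a familiar phenomenon. It appears in the S-lemma [15], in its complex version with two constraints (Fradkov and Yakubovich [6]), and in the results of Beck [2], Jeyakumar and Li [8], and Wang and Kılınç-Karzan [14]. See also the survey [10]. The main content of Theorem 4.1 is the converse: among the classes considered there, no other kind of nonconvexity is possible. We know of no earlier converse of this form.

For general data, De Lara and Hiriart-Urruty [5] relate the S-procedure to the convexity of enlarged image sets. Chandrasekaran, Duff, Rodriguez and Shu [4] obtain exact convex reformulations on compact domains from a continuous selection of optimizers of the Lagrangian. For one constraint, the implication $(L_1)\Rightarrow(D_1)$ is related to the connectedness criteria of [4] and Ricceri [11].

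Two ideas used above come from geometry. Requiring local minima of linear functions to be global is a form of Banchoff's two-piece property [1]. Step 1 of Lemma 4.3 adapts the argument that a principal curvature of a taut hypersurface is constant along its lines of curvature; see [3].

**EXAMPLE 1.** The intermediate case $\{0\}\ne Q\ne R^d$ does occur. On $R^m\times R$ consider the functions

$$\alpha(|z|^2+y^2)+c(y)+\text{affine},\qquad\alpha\in R,\quad c\text{ convex}.$$

A nonconvex member has $\alpha<0$, so (a) and (b) hold with $Q=R^m\times\{0\}$. The class therefore has $(D_m)$. It contains $\sin y-|z|^2$. It does not have $(S_{m+1})$, since its member $-|z|^2$ has only $m$ negative eigenvalues.

Conditions (a) and (b) imply that every nonconvex member is unbounded below. Each of the next three classes has $(S_1)$ and contains a non-negative nonconvex function.

**EXAMPLE 2.** *Translation invariance cannot be dropped.* For $d\ge2$, take the functions $c(|x|^2)+\text{affine}$, with $c$ convex on $R$. For a unit vector $b$, the map $x\mapsto(\langle b,x\rangle,|x|^2)$ is open onto the convex set $\{(s,t)\mid t\ge s^2\}$. Each member is a convex function composed with such a map. Hence $(L_1)$ holds, and Theorem 3.1 gives $(S_1)$. The class contains $(|x|^2-1)^2$.

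**EXAMPLE 3.** *The strictly convex member cannot be dropped.* On $R^2$, take all quadratic polynomials in

$$z_1=x_1,\qquad z_2=x_2-x_1^2.$$

Translations of $x$ act affinely on $z$, and $x_2=z_2+z_1^2$. So this is a translation invariant class. It has $(S_1)$ by the S-lemma in the variables $z$. It contains the Rosenbrock-type function $x_1^2+(x_2-x_1^2)^2$.

**EXAMPLE 4.** *Finite dimension cannot be dropped.* On $L^2(0,1)$, take the functionals

$$f(x)=\int_0^1F(t,x(t))\,dt,$$

where $F$ is a Carathéodory function with $|F(t,s)|\le\kappa(t)+Cs^2$ for some integrable $\kappa$ and constant $C$. This class is translation invariant and contains $\|x\|^2$.

Let $a,x\in L^2$, $0<\theta<1$, and let $f_1,\dots,f_m$ be members. By Lyapunov's convexity theorem, we can replace $a$ by $x$ on a measurable set so that the resulting point $x_\theta$ satisfies

$$f_i(x_\theta)=(1-\theta)f_i(a)+\theta f_i(x),\qquad\|x_\theta-a\|^2=\theta\|x-a\|^2.$$

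This gives $(L_m)$, and Theorem 3.1 gives $(S_m)$, for every $m$. The class contains $\int_0^1(|x(t)|-1)^2\,dt$.

**EXAMPLE 5.** In Theorem 3.1, $\|x\|^2$ cannot be replaced by an arbitrary strictly convex function. The functions $ce^x+\text{affine}$ on $R$, with $c\in R$, are convex or strictly concave, so they satisfy $(L_1)$. Yet the problem of minimizing $-e^x$ subject to $x\le0$ has no saddle point. This is the alternative that was excluded in Case 2 of Lemma 4.4.

## References

[1] T. F. BANCHOFF and W. KÜHNEL, *Tight submanifolds, smooth and polyhedral*, in Tight and Taut Submanifolds, MSRI Publications, 32 (1997), 51–118.

[2] A. BECK, *Quadratic matrix programming*, SIAM J. Optim., 17 (2007), 1224–1238.

[3] T. E. CECIL and P. J. RYAN, *Tight and Taut Immersions of Manifolds*, Pitman, Boston, 1985.

[4] V. CHANDRASEKARAN, T. DUFF, J. I. RODRIGUEZ and K. SHU, *Lagrangian dual sections: a topological perspective on hidden convexity*, arXiv:2510.06112.

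[5] M. DE LARA and J.-B. HIRIART-URRUTY, *A fresh geometrical look at the general S-procedure*, arXiv:2102.05886.

[6] A. L. FRADKOV and V. A. YAKUBOVICH, *The S-procedure and duality relations in nonconvex problems of quadratic programming*, Vestnik Leningrad Univ., no. 1 (1973), 81–87.

[7] M. GUIGNARD, *Generalized Kuhn-Tucker conditions for mathematical programming problems in a Banach space*, SIAM J. Control, 7 (1969), 232–241.

[8] V. JEYAKUMAR and G. LI, *Trust-region problems with linear inequality constraints: exact SDP relaxation, global optimality and robust optimization*, Math. Program., 147 (2014), 171–206.

[9] H. W. KUHN and A. W. TUCKER, *Nonlinear programming*, Proc. Second Berkeley Symposium on Mathematical Statistics and Probability (1951), 481–492.

[10] I. PÓLIK and T. TERLAKY, *A survey of the S-lemma*, SIAM Review, 49 (2007), 371–418.

[11] B. RICCERI, *Some topological mini-max theorems via an alternative principle for multifunctions*, Arch. Math., 60 (1993), 367–377.

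[12] C. STEGALL, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann., 236 (1978), 171–176.

[13] S. TAGAWA, *On a class of nonlinear programming in a Banach space*, Bull. Math. Statist., 16 (1974), 95–114.

[14] A. L. WANG and F. KILINÇ-KARZAN, *On the tightness of SDP relaxations of QCQPs*, Math. Program., 193 (2022), 33–73.

[15] V. A. YAKUBOVICH, *S-procedure in nonlinear control theory*, Vestnik Leningrad Univ., no. 1 (1971), 62–77.
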